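# Decision tree bias towards the minority class persists in arbitrarily large datasets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decision trees fit to purity overpredict rare classes in simulations. The existing proof of this bias applies only to trees that are forced to use a single predictor, and the relative bias it yields disappears as the number of positive cases grows. We analyze the standard Gini tree, which may use any predictor at any split, when the outcome is unrelated to the predictors. With one positive case, we show that this tree is always more biased than its single-predictor version. With many positive cases, a small prevalence $p$, and between $p^{-1-\varepsilon}$ and $p^{-2+\varepsilon}$ predictors, we show that its expected prevalence estimate is $(3/2+o(1))p$, uniformly in the size of the dataset. We also prove a non-vanishing bias for larger polynomial numbers of predictors. Thus, the bias is not a small-sample effect.

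## 1. Introduction

A model for a rare event should at least predict the right number of events on average. Machine learning models are commonly expected to predict too few. However, Phelps et al. (2024) found that decision trees fit to purity can predict too many, even with very large training datasets.

Phelps et al. (2025) gave a theoretical explanation for a modified tree that makes all of its splits on one predictor. The bias they derived is much smaller than the bias they simulated for ordinary trees. They conjectured that the modification accounts for the difference and that the bias of ordinary trees is not a small-sample effect.

Here we remove the modification. We prove that it reduces the bias whenever there is one positive case. We then determine the bias of the ordinary tree for a rare class and many predictors, with no upper limit on the size of the dataset. We first review earlier work, then present the two results and discuss their scope. The longer arguments are in the appendices.

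## 2. Literature review

The closest work is that of Phelps et al. (2025), whose data generating process we adopt. For $n$ observations, $k$ of them positive, their main theorem states that the single-predictor tree has expected prevalence estimate

$$\frac{k}{n+1}+\frac{\mathbb E[E_{\rm sel}]}{2(n+1)},$$

where $E_{\rm sel}\le 2$ counts the positive cases at the extremes of the selected predictor. This exceeds $k/n$ if $\mathbb P(E_{\rm sel}\ge1)>2k/n$, a condition they proved for $k=1$ and otherwise checked by simulation. The ratio to $k/n$ is always below $1+1/k$. Their observation that an extreme positive case receives three half-spacings instead of two is also the source of our constant $3/2$.

Other theory on class imbalance concerns different objects, such as centered random forests (Mayala et al., 2025) or weighted splits in the infinite-sample regime (Sakho et al., 2026). The tendency of trees to split near an edge when there is no signal was noted by Breiman et al. (1984) and quantified by Cattaneo et al. (2022) and Xu et al. (2026), who studied its effect on pointwise accuracy. We know of no published result giving the prevalence estimate of the unrestricted tree.

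Like Tan et al. (2024), we treat a branch as a stochastic process and use the fact that splits depend only on one-dimensional marginals. We also use a form of the observation of Fayyad and Irani (1992) that optimal thresholds lie at class boundaries.

## 3. Investigating the bias of the unrestricted tree

### 3.1 Setting and assumptions

The dataset has $n$ observations of $m$ independent uniform predictors, each rescaled to $[0,1]$. A uniformly random set of $k$ observations is labelled positive, and $p=k/n$.

A node is a box $I_1\times\dots\times I_m$ of volume $V$. Its *size* $N$ is its number of observations, of which $a$ are positive and $b$ are negative. We write $q=a/N$. A split that puts $j$ observations on one side, $s$ of them positive, has gain

$$\Delta=\frac{s^2}{j}+\frac{(a-s)^2}{N-j}-\frac{a^2}{N}=\frac{N(s-jq)^2}{j(N-j)}. \tag{1}$$

This is the reduction in the sum of squared errors, and it is proportional to the decrease in Gini impurity.

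The *standard tree* splits every impure node so as to maximize $\Delta$ over all predictors, with the threshold halfway between consecutive values in the node. Ties between predictors are broken uniformly at random, independently at each node. Within a predictor, the leftmost optimal threshold is used. The prevalence estimate $P_E$ is the total volume of the positive leaves.

### 3.2 A special case: One positive observation

**Theorem 1** *If $k=1$, $n>2$ and $m\ge2$, then the standard tree satisfies*

$$\mathbb E[P_E]>\frac{1}{2(n+1)}\left[3-\left(\frac{n-2}{n}\right)^m\right]>\frac1n .$$

**Proof:** The middle expression is the value for the single-predictor tree, and the second inequality is Theorem 1 of Phelps et al. (2025). We prove the first.

Let $j$ be the smallest rank of the positive case, counted from either end of any predictor. By (1), the first split cuts off these $j$ observations. The order statistics are independent of the ranks and have means $i/(n+1)$. Thus, given the ranks, the positive leaf has expected volume $3/(2(n+1))$ if $j=1$. It has expected volume $1/(n+1)$ if $j\ge2$ and the second split uses the same predictor. These values agree with the single-predictor tree.

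With positive probability, the second split uses another predictor. It suffices to show that the expected volume then exceeds $1/(n+1)$.

Break the first tie with a random priority order. Condition on that order, on the first predictor and its ranks, and on the identity of the second predictor. By symmetry, suppose that the positive case is the smallest of the $j$ observations on the second predictor. Their ranks on it form a uniform $j$-subset of $\{1,\dots,n\}$, conditioned on its minimum $R$ lying in $[j_0,n+1-j_0]$. Here $j_0\in\{j,j+1\}$ depends on the priority order. Given $R$, the next rank has mean $R+(n+1-R)/j$, so the expected volume is

$$\frac{j+1/2}{(n+1)^2}\left(R+\frac{n+1-R}{2j}\right).$$

This is linear and increasing in $R$, and it equals $1/(n+1)$ at $R=(n+1)/(2j+1)$.

On its range, $R$ has probabilities proportional to $\binom{n-R}{j-1}$. The ratio of these to $\binom{n-1-R}{j-1}$ is increasing, so $R$ stochastically dominates the minimum of a uniform $j$-subset of $\{1,\dots,n-1\}$. Therefore $\mathbb E[R]\ge n/(j+1)>(n+1)/(2j+1)$. □

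### 3.3 The main case: Many positive observations

**Theorem 2** *Let $r\ge1$ be an integer, let $0<\varepsilon<1/2$, and let $c_0=\varepsilon/(400(r+1))$. There is a $p_0>0$, depending only on $r$ and $\varepsilon$, such that if*

$$p\le p_0,\qquad p^{-r-\varepsilon}\le m\le p^{-r-1+\varepsilon},\qquad k\ge m,$$

*then the standard tree satisfies*

$$1+\frac1{2r}-p^{c_0}\le\frac{\mathbb E[P_E]}{p}\le\frac32+p^{c_0}.$$

*In particular, if $p^{-1-\varepsilon}\le m\le p^{-2+\varepsilon}$, then $|\mathbb E[P_E]/p-3/2|\le p^{\varepsilon/800}$, however large $n$ is.*

We will show that almost every positive case is eventually cut off in a thin node with roughly $1/p$ observations, whose subtree can be described exactly.

#### *3.3.1 Notation*

Throughout, $p$ is small and all estimates are uniform in $n$, $k$ and $m$. We write $X\lesssim Y$ for $X\le p^{-o(1)}Y$, and $c,C$ denote positive constants. Set $\ell=\log(1/p)$ and

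$$\omega=p^{-4c_0},\qquad K_t=\exp\big(\ell^{D^{t+1}}\big),\qquad h_t=(\log K_{t+1})^2,\qquad h=h_1,$$

where $D$ is an absolute constant fixed in Appendix 2. Note that $h\lesssim1$.

We follow a random *branch* from the root. Under $\mathbb P_+$, a child is chosen with probability proportional to its number of positives. Under $\mathbb P_{\rm vol}$, it is chosen with probability proportional to its volume. A node is therefore visited with probability $a/k$ or $V$, respectively. Let $u_t$ be the first node on the branch with size at most $K_t$.

The $i$th *profile* of a node consists of $I_i$ and the sets of positive and negative values of predictor $i$ in the node. Write $N_\ast\in\{a,b\}$ for the size of a class. A profile is *$h$-regular* if every subinterval, of relative length $\lambda$ say, contains

$$N_\ast\lambda\pm\big(\sqrt{hN_\ast\lambda}+h\big)$$

values of each class.

A split is *thin* if one side, the *thin side*, has at most a fraction $\omega^{-4}$ of the volume. Consider the first thin side strictly below $u_0$ on a branch, and suppose it has $j$ observations and $s\ge1$ positives. We call it a *slab* if:

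- **(S1)** $s\le h^4$, $\ \omega^{-28}\le jp\le\omega^2$, and $|nV/j-1|\le1/\omega$.
- **(S2)** All of its ancestors have $q\le2p$. Its parent has at least $m\omega^{-7}$ positives and $C_0h$-regular profiles, with $C_0$ as in Appendix 1.
- **(S3)** On the predictor just split, any two of its positives are separated by at least $\omega$ negatives.

Distinct slabs are disjoint.

#### *3.3.2 Proof of the theorem*

The following lemmas hold under the assumptions of Theorem 2 and are proved in Appendices 3 and 4.

**Lemma 1** *Under $\mathbb P_+$, the branch meets a slab with probability at least $1-\omega^{-1/3}$.*

**Lemma 2** *Condition on the branch up to the moment it enters a slab with $s$ positives. There is an event concerning the slab's data and subtree, called success, that fails with probability $\lesssim1/\omega$. The volume $V^+$ of the positive leaves in the slab satisfies*

$$\mathbb E[nV^+;\text{success}]=s+\tfrac12\lceil s/r\rceil+O(\omega^{-1/2}).$$

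**Lemma 3** *If a collection of slabs is missed by the branch with $\mathbb P_+$-probability $\delta$, then the positive leaves outside it have expected total volume $\lesssim\delta p+p^{10}$.*

**Proof of Theorem 2:** By Lemmas 1 and 2, the successful slabs are missed with probability $\lesssim\omega^{-1/3}$. By Lemma 3, the leaves outside them contribute $\lesssim\omega^{-1/3}$ to $\mathbb E[P_E]/p$. A slab is visited with probability $s/k$, so the leaves inside them contribute $\mathbb E_+[nV^+/s;\text{success}]$. Hence,

$$\left|\frac{\mathbb E[P_E]}p-1-\frac12\,\mathbb E_+\!\left[\frac{\lceil s/r\rceil}{s}\,\middle|\,\text{the branch meets a slab}\right]\right|\lesssim\omega^{-1/3}.$$

Since $1/r\le\lceil s/r\rceil/s\le1$ and $\omega^{-1/4}=p^{c_0}$, the result follows. □

## 4. Discussion

A single-predictor tree has only two extreme positions, so at most two positive cases receive an extra half-spacing. The standard tree creates new extremes whenever it creates a node. In a slab with roughly $1/p$ observations and far more than $1/p$ predictors, every positive case is extreme on many predictors. When $r=1$, almost all positive cases therefore receive the extra half-spacing. For larger $r$, up to $r$ of them share it.

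The bias also affects accuracy. On a new observation from this process, the tree errs with probability $p+(1-2p)\mathbb E[P_E]$. When $r=1$, this is $5/2+o(1)$ times the Bayes error $p$. The limiting error of the nearest neighbour rule is at most twice the Bayes error (Cover and Hart, 1967), so that guarantee does not extend to trees fit to purity.

Our results have limitations. The constant $p_0$ given by the proof is very small, and the random tie-breaking rule is used in an essential way. For $r\ge2$, we obtain bounds rather than a limit. Theorem 2 does not cover $m\le1/p$, or values of $\log m/\log(1/p)$ close to an integer. In particular, it does not cover the simulations of Phelps et al. (2025), where $mp$ is between 0.15 and 4 and the ratios are between 1.10 and 1.30. Some lower bound on $m$ is necessary, since they showed that the tree is unbiased when $m=1$.

## 5. Conclusion

For a rare class and suitably many uninformative predictors, the standard decision tree overestimates prevalence by a constant factor, and collecting more data does not correct it. The factor tends to $3/2$ when the number of predictors lies between $p^{-1-\varepsilon}$ and $p^{-2+\varepsilon}$. Determining the factor when $mp$ is of constant order remains open.

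## Appendix 1

Here, we describe how profiles change along a branch. In all appendices we use the Berry–Esseen theorem and the standard inequalities of Bernstein, Chernoff, Hoeffding and McDiarmid (see Boucheron et al., 2013, for the inequalities).

Two facts hold for the split chosen at any node.

**(F1)** *If $q\le1/4$ and the smaller side has $s\le jq$, then $j\ge1/(16q)$.* A split with $j=\lfloor1/(2q)\rfloor$ has $|s-jq|\ge1/4$, so the best gain is at least $q/8$. A smaller side with $s\le jq$ gives gain at most $2jq^2$.

**(F2)** *On the side with the higher proportion of positives, the observation next to the threshold is positive.* Otherwise it would be closer to the mean of the other side, and moving it there would reduce the sum of squared errors.

Next, consider any split of an $h$-regular profile whose smaller side has $j$ values, $s$ of them positive. That side has relative length $O((j+h)/N)$. Consequently, if $\lambda$ is the relative length of either side,

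$$\text{each class has }N_\ast\lambda+O(h\sqrt j)\text{ values on that side, and }\ |s-jq|=O(\sqrt{hjq}+h). \tag{2}$$

**Lemma 4** *(a) Given the profiles so far, the next split and the side taken, the values of each other predictor on that side are sampled without replacement from the corresponding class in the parent. The samples are independent across predictors and classes.*

*(b) At a node chosen by a stopping rule, give every value in every profile an independent uniform mark. Under $\mathbb P_{\rm vol}$, let $x$ be uniform in the node. Under $\mathbb P_+$, let $x_i$ be the positive value with the smallest mark in profile $i$. The later profiles can be generated as follows. At a split on predictor $i$, take the side containing $x_i$. In every other profile, keep the required number of values of each class, choosing those with the smallest marks.*

*Given the past, including the discarded marks, the retained marks are exchangeable within each class of each profile.*

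**Proof:** At the root, given the profiles, values are assigned to the observations of each class by independent uniform permutations. The split and the probabilities of its sides depend only on the profiles. Fixing the assignment for the split predictor determines which observations go to each side and leaves the other assignments independent and uniform. This proves (a) by induction.

For (b), keeping the smallest of a set of exchangeable marks gives a uniform subset. Permuting the marks of retained values changes nothing in the past, so exchangeability is preserved. Thus, under $\mathbb P_+$, $x_i$ is uniform among the retained positives. Under $\mathbb P_{\rm vol}$, $x$ is uniform in the current box. In both cases, sides are chosen with the right probabilities. □

Every later profile is therefore a *sub-profile*: it consists of an interval and those values in it whose marks do not exceed a threshold for their class.

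We now define two properties of a marked profile. Rescale its interval to $[0,1]$ and multiply the marks of each class by $N_\ast$, so that the class becomes a set of points in $[0,1]\times[0,N_\ast]$. Let

$$z_0=\sqrt{2\log(m/\omega)},\qquad z_1=\sqrt{2\log(m/\omega^2)}.$$

For powers of two $w\le1$ and $\tau\in[1/w,2K_1]$, divide $[0,1]$ into cells of length $w$. Let $Q^+$ be the union of a cell $Q$ and its neighbours.

- Consider the rectangles $J\times[0,T]\subseteq Q^+\times[0,a]$ with $|J|\ge w/4$, $\tau/4\le T\le\tau$, endpoints of $J$ in $wh^{-2}\mathbb Z$, and $T\in\tau h^{-2}\mathbb Z$. The cell $Q$ has a *count flag* if one of them, of area $\mu$, contains at most $\mu-z_1\sqrt\mu$ positives, or has $\mu\ge h^3/2$ and contains at least $\mu+z_1\sqrt\mu$ positives.
- When $4h^3\le w\tau<8h^3$, the cell $Q$ has a *pair flag* if $Q^+$ contains two positives with marks at most $\omega^9\tau$ whose values are within $\omega^{-27}/\tau$ of each other.

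The two properties are:

**(M1)** For each class, every rectangle in its domain, of area $\mu$ say, contains $\mu\pm(\sqrt{h\mu}+h)$ points.

**(M2)** For each $(w,\tau)$ and each kind of flag, any $g$ consecutive cells include at most $g/\omega+h$ flagged cells.

We call the rescaled threshold $T$ for the positives the *clock* of a sub-profile. Apply (M1) to the interval $I$ of a sub-profile and to a subinterval. This shows that the sub-profile is $C_0h$-regular for an absolute constant $C_0$, and that

$$a=T|I|+O(\sqrt{ha}+h). \tag{3}$$

A profile is *fresh* if, given its class sizes, its values are independent and uniform on its interval.

**Lemma 5** *A fresh marked profile of size at most $K_1$ satisfies (M1) and (M2) except with probability at most $K_2^{-12}$. A given cell has a count flag with probability $\lesssim\omega^2/m$ and a pair flag with probability $\lesssim\omega^{-9}$. For $\tau\le8K_0$, these two bounds also hold conditionally on any $h$-regular profile with at least $K_0^{19}$ positives.*

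**Proof:** Use the grid with horizontal mesh $1/N_\ast$ and vertical mesh 1. Every rectangle lies between two grid rectangles whose areas differ by $O(1)$. By Bernstein's inequality, (M1) fails with probability $O(K_1^4e^{-ch})$.

A count flag involves $O(h^6)$ rectangles. By Chernoff's bounds, each has the required deviation with probability at most $\exp(-(1-o(1))z_1^2/2)$. For pair flags, the expected number of relevant pairs is $O(w\tau\omega^{18-27})$.

Conditionally on a regular profile with $a\ge K_0^{19}$, the rectangle counts are binomial with mean $\mu+O(T\sqrt{h/a})=\mu+o(1)$. Also, each positive has $O(a\omega^{-27}/\tau)$ others within the stated distance. The same bounds follow.

For (M2), replace the positives by a unit-rate Poisson process. Conditioning on the total costs a factor $O(K_1)$. Flags then have probability at most $\omega^{-2}$ and are independent within each residue class of cells modulo 3. By Chernoff's bound, each run of cells violates (M2) with probability $O(2^{-h/3})$. There are $K_1^{O(1)}$ runs, and $h=(\log K_2)^2$. □

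## Appendix 2

Here, we control all nodes larger than $K_0$. This is what makes Theorem 2 uniform in $n$. The first step shows that a large node cannot be worn away by small splits.

Let $\Phi=\Phi(N)=\exp((\log N)^\gamma)$ and $H=\lfloor N^{1/4}\rfloor$. Read the labels $Y_1,Y_2,\dots$ of a profile from one end, and define

$$\sigma(y,y')=\frac{\big|\sum_{y<l\le y'}(Y_l-q)\big|}{\sqrt{q(y'-y)}}.$$

The end is *coarse* if $M\le H/\Phi$ for every integer sequence $0=y_0<\dots<y_M\le H$ that satisfies

$$\sigma(y_{l-1},y_l)\ge\tfrac12\max_{j\le H}\sigma(y_{l-1},y_{l-1}+j)-1\quad\text{for all }l. \tag{4}$$

**Lemma 6** *There is an absolute $\gamma\in(0,1/2)$ such that, for large $N$ and $1/\Phi\le q\le1/100$, both ends of a fresh profile are coarse except with probability at most $\exp(-N^{1/10})$.*

**Proof:** At the cost of a factor $N+1$, take the labels to be independent Bernoulli($q$) variables. Let $d=\lceil10\log\Phi\rceil$ and $z=C_1\sqrt{\log d}$. Let $\rho$ range over the powers of two from 1 to $2^{d^2}$, which is $N^{o(1)}$. Call a block of labels *significant* if $\sigma\ge z$.

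We claim that a given position lies in a significant block of length at most $2^{d^2}$ with probability at most $1/2$. A significant block of length at most $1/(100q)$ must contain a positive, so these blocks contribute at most $1/50$. For $\rho\ge1/(100q)$, the maximal form of Bernstein's inequality bounds the contribution of lengths in $(\rho/2,\rho]$ by $2\exp(-c\min\{z^2,z\sqrt{q\rho}\})$. These terms sum to at most $1/4$ if $C_1$ is large, proving the claim.

Call $y$ *$\rho$-covered* if each of $y+2\rho,y+4\rho,\dots,y+2d\rho$ lies in a significant block of length at most $\rho$. By independence, this has probability at most $2^{-d}$.

Call $y$ *quiet* if $\sigma(y,y+j)<2z+2$ for all $j\le\sqrt H$. Consider the powers of two $j\in[H^{1/4},H^{1/2}]$. Given the first $j/2$ labels after $y$, the next $j/2$ move the sum away from zero by at least $(2z+2)\sqrt{qj}$ with probability at least $d^{-C_2}$, by Berry–Esseen. So $y$ is quiet with probability at most $\exp(-cd^{-C_2}\log N)$. This is at most $2^{-2d^2}$ once we choose $\gamma<1/(C_2+2)$.

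Each of these events depends on at most $\sqrt H$ consecutive labels. Apply Hoeffding's inequality within residue classes modulo $\lceil\sqrt H\rceil$. Except with probability $\exp(-H^{1/2-o(1)})$, the positions in $[0,H]$ include at most $2^{1-d}H$ that are $\rho$-covered, for each $\rho$, and at most $2^{1-2d^2}H$ that are quiet.

Now take a sequence satisfying (4), with step lengths $j_l$. Let $n_\rho$ count the steps longer than $\rho$. Delete these steps and the steps that start at quiet positions. The remaining steps are significant. In each run of them, all but the last $2d\rho$ positions are $\rho$-covered. Hence,

$$\sum_{j_l\le\rho}j_l\le2d\rho\, n_\rho+H/\Phi^2.$$

Put $G(\rho)=\sum_l\min(j_l,\rho)-H/\Phi^2$. Then

$$G(\rho)\le(2d+1)\rho\, n_\rho\le(4d+2)\big(G(\rho)-G(\rho/2)\big).$$

Iterating down from $\rho=2^{d^2}$ gives $G(1)\le He^{-d^2/(4d+2)}\le H/\Phi^2$. Thus $M\le2H/\Phi^2\le H/\Phi$. □

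Fix $D=2/\gamma$. Then $\Phi(K_0)=e^{\ell^2}$ and $\Phi(K_t)^{1/2}\ge K_{t-1}^{20}$. For $t\ge1$, *band $t$* is the set of sizes in $(K_{t-1},K_t]$. In band $t$, the quantities $h_t$, $m$ and $1/p$ are all $\Phi(N)^{o(1)}$. Also, for each fixed $c>0$, the sum of $\Phi(N)^{-c}$ over powers of two $N\ge K_0$ is smaller than any fixed power of $p$.

We define *good* profiles by induction on the band. A profile is *acceptable* if its interval can be enlarged, without adding values, to make it good. A profile in band $t$, rescaled to $[0,1]$, is good if:

1. It is $h_t$-regular.
2. Both ends are coarse if $p/2\le q\le2p$.
3. If $t=1$, independent marks satisfy (M1) and (M2) with probability at least $1-1/K_1$.
4. If $t\ge2$, $K=K_{t-1}$ and $N\ge K^{20}$, then $f\le1/K$, with $f$ defined next.

Draw $x$ and the marks independently and uniformly from $[0,1]$. Then $f$ is the probability that some sub-profile in band $t-1$, with interval $J\ni x$ and both thresholds at most $K^2/(N|J|)$, is unacceptable.

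**Lemma 7** *A fresh profile in band $t$ is good except with probability at most $K_{t+1}^{-10}$.*

**Proof:** Conditions 1, 2 and 3 follow from Bernstein's inequality, Lemma 6, and Lemma 5 with Markov's inequality, respectively.

For condition 4, fix the marks. There are at most $(N+1)^4$ ways to choose the two thresholds and a block of consecutive retained values. Each block is fresh on the interval between its retained neighbours, using an end of $[0,1]$ where there is no neighbour. If it is good on that interval, then every sub-profile with those thresholds and values is acceptable. By induction, $\mathbb E[f]\le(N+1)^4K_t^{-10}\le1/(2K)$.

A value $y$ can belong to one of the sub-profiles defining $f$ only if its mark is at most $K^2/(N|x-y|)$. Averaging over $x$ shows that moving one value changes $f$ by $O(K^2\log N/N)$. McDiarmid's inequality gives

$$\mathbb P(f>1/K)\le\exp\big(-cN/(K^6\log^2N)\big)\le e^{-\sqrt N}. \qquad\square$$

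**Lemma 8** *Under either $\mathbb P_{\rm vol}$ or $\mathbb P_+$, the following hold with probability $1-O(p^{10})$.*

*(a) From the root to $u_0$, both $nV/N$ and $q/p$ are $1+O(p^{10})$.*

*(b) The node $u_0$ is the root or has size at least $e^{\ell^2/2}$.*

*(c) The node $u_1$ is the root, or it has size at least $K_0^{20}$ and acceptable profiles. In the latter case, enlarge its intervals so that the profiles are good. In either case, the marks placed at $u_1$ satisfy (M1) and (M2).*

**Proof:** Work first under $\mathbb P_{\rm vol}$. Follow the branch as far as $u_0$, stopping at the first node that fails in one of three ways:

- its size is below $\Phi(N)^{1/2}$, where $N$ is the size of its parent;
- its size exceeds $K_0$ and it has an unacceptable profile;
- it has $q\notin[p/2,2p]$.

*Unacceptable profiles.* Let $t^*\ge2$ be the least index with $n\le K_{t^*}$. The count in Lemma 7 shows that all sub-profiles of the root in bands $t^*$ and $t^*-1$ are acceptable, except with probability $m(n+1)^4K_{t^*}^{-10}$.

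Now let $2\le t<t^*$ and $K=K_{t-1}$. Unless the first kind of failure occurs, a branch reaching band $t-1$ has passed through $u_t$. That node has size $N\ge K^{20}$, acceptable profiles and $q\in[p/2,2p]$. Place marks there, enlarge its intervals to make the profiles good, and rescale. By regularity, each $x_i$ has density at most 2.

Except with probability $2N^2e^{-pK^2/32}$, every run of $g\ge pK^2/4$ consecutive values of one class has more than $K$ marks below $pK^2/(4g)$. An interval with $N|J|>K^2$ contains $g\ge pN|J|/4$ values of each class. So every sub-profile of size at most $K$ obeys the bound on thresholds in the definition of $f$, a bound that is automatic when $N|J|\le K^2$. Thus an unacceptable profile is met in band $t-1$ with probability $O(m/K)$. These probabilities sum to $O(p^{10})$.

*The number of splits.* Start an *epoch* at a node of size $N>K_0$ that has not failed. End it with the split at which the total number of observations lost first exceeds $H$. Consider the splits before this last one.

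By Lemma 4(a), the probability that any of the first $2H$ values at an end of a profile is discarded by one of these splits on another predictor is $O(mH^2/(pN))\le1/\Phi$. If this does not happen, the splits at each end remove consecutive blocks of a fixed label sequence. The proportion $q$ changes by at most $2H/N$, and this change in centering alters $\sigma$ by at most $1/2$. The factor $N/(N-j)$ in (1) stays in $[1,2]$. Optimality therefore implies (4).

Since all ends are coarse, an epoch has $O(mH/\Phi)$ splits in expectation. Each complete epoch loses more than $H$ observations. So, before stopping, the expected number of splits at sizes in $(N/2,N]$ is $O(mN/\Phi)$. With probability $1-O(p^{10})$, this number is at most $N\Phi^{-1/2}$ for every power of two $N\ge K_0$.

*Small children.* At a regular node, a child of size below $\Phi^{1/2}$ is chosen with probability $O(\Phi^{1/2}/N)$. Summing over splits shows that the first kind of failure has probability $O(p^{10})$.

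*Accuracy.* By (2), a step into the larger child changes $\log(N_\ast/V)$ by $O(h_t\sqrt j/(pN))$. By Cauchy–Schwarz, these changes total $O(h_t\Phi^{-1/4}/p)$ over the sizes in $(N/2,N]$. A step into a smaller child of size at least $\Phi^{1/2}$ obeys the same bound and leaves this range of sizes. Summing over ranges proves (a) and excludes the third kind of failure.

Finally, the likelihood ratio of $\mathbb P_+$ to $\mathbb P_{\rm vol}$ at $u_0$ is $a/(kV)$, which is $1+O(p^{10})$ when (a) holds. So the statements about the branch also hold under $\mathbb P_+$. The statement about marks follows from condition 3, or from Lemma 5 if $u_1$ is the root. □

## Appendix 3

Here, we prove Lemmas 3 and 1. We work on the event of Lemma 8, using the marks and rescaled intervals at $u_1$. All later profiles are then $C_0h$-regular.

Suppose that every node from $u_0$ to a given node has $0<q\le\bar q\le h^{-4}$. We claim that the given node satisfies

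$$nV/N=1+O(h^{3/2}\bar q^{1/2}). \tag{5}$$

By (F1), a step into the larger child discards a positive or at least $1/(16\bar q)$ observations. So there are $O(\bar qN)$ such steps at sizes in $(N/2,N]$. By (2) and Cauchy–Schwarz, they change $\log(N/V)$ by $O(h\bar q^{1/2})$ in total. A step into the smaller child, which has size at least $1/\bar q$, obeys the same bound and leaves the range. There are at most $h^{1/2}$ ranges, which proves (5).

**Proof of Lemma 3:** Call a node *dense* if it is the first on its branch with $q>h^{-4}$. Dense nodes are disjoint and cover the positive leaves. Each lies inside a slab or is disjoint from all slabs.

Applying (5) and regularity to the parent, a dense node has $V=O((N+h)/n)\le h^5a/n$. By Lemma 8 under $\mathbb P_{\rm vol}$, the dense nodes violating this bound have expected total volume $O(p^{10})$. The expected number of positives outside the given slabs is $\delta k$, which gives the result. □

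**Proof of Lemma 1:** Work under $\mathbb P_+$. The *trunk* starts at $u_0$ and ends just before the first later node that is a thin side or violates

$$a\ge m\omega^{-7},\qquad p/\omega\le q\le2p. \tag{6}$$

By (5), trunk nodes have at least a fraction $c/K_1$ of the volume of $u_1$. By regularity, any enlargement at $u_1$ changed each length by a factor $1+O(hK_0^{-20})$. Therefore, on the trunk,

$$\sum_i\log(1/|I_i|)\lesssim1. \tag{7}$$

In particular, the trunk has $\lesssim\omega^4$ splits that are not thin.

*Step 1: Chosen splits have large gain.* At a trunk node, consider a side $J\subset I_i$ with $\lambda=|J|/|I_i|\le2/h$. Let $T$ be the clock and suppose $\mu=T|J|\ge1/100$. By (3), $a\lambda=\mu+O(\sqrt\mu)$ and $a\lambda=(1+o(1))\mu$. Regularity then gives $jq=(1+o(1))\mu$ and

$$\frac{s-jq}{1-q}=s-(j-s)\frac ab=s-\mu+O(\sqrt\mu).$$

Hence,

$$\sqrt{\Delta/q}=(1+o(1))\frac{|s-\mu|}{\sqrt\mu}+O(1). \tag{8}$$

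Fix a possible value of $a$ in $[m\omega^{-7},K_0]$. The numbers of positives in $[0,1/h]\times[0,a]$ are independent across predictors. (We condition on the profiles of $u_1$ unless it is the root.) They are binomial with mean $a/h+o(1)$ and success probability $o(1)$. By Stirling's formula, each exceeds $a/h+z_0\sqrt{a/h}$ with probability $\exp(-(1+o(1))z_0^2/2)\gtrsim\omega/m$. Except with probability $K_0e^{-\sqrt\omega}$, at least $\sqrt\omega$ predictors do so for every such $a$.

By (7), at each trunk node one of these predictors has $|I_i|\ge1-h^{-2}$. Its clock is $a(1+O(h^{-2}))$. Take $J=I_i\cap[0,1/h]$. The rectangle $J\times[0,T]$ differs from the one above by two rectangles of area $O(\mu/h)$, so (M1) gives $s-\mu\ge(z_0-O(1))\sqrt\mu$. Thus every split chosen on the trunk has

$$\sqrt{\Delta/q}\ge(1-o(1))z_0. \tag{9}$$

*Step 2: Flagged splits have little weight.* Consider a thin split on the trunk, with thin side $J$ and clock $T\in(\tau/2,\tau]$. Call it *long* if $s\le jq$ or $a\lambda\ge h^3$, and *short* otherwise.

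For a long split, choose $w$ with $|J|\in(w/2,w]$. We claim that every cell meeting $J$ has a count flag. By (F1) and regularity, $a\lambda\ge1/32$. So (8) and (9) give $|s-\mu|\ge(1-o(1))z_0\sqrt\mu$, with $s<\mu$ if $s\le jq$.

Shrink $J\times[0,T]$ to the grid used for flags, losing area $O(\mu/h^2)$. If $a\lambda\ge h^3$, then (M1) shows that $s-\mu$ changes by $O(\sqrt\mu)$. Otherwise $s<\mu$, the count does not increase, and $\mu$ changes by $O(\sqrt\mu)$. The claim follows because $z_1/z_0\le1-c$.

For a short split, choose $w$ with $4h^3\le w\tau<8h^3$, so that $|J|\le0.6w$. Call the split *flagged* if $J$ meets a cell with a pair flag.

Give a long split weight $\lambda$ and a flagged short split weight $s/a$. We show that the total weight $W$ on the trunk satisfies

$$\mathbb P_+(W>\omega^{-1/2})\lesssim\omega^{-1/2}. \tag{10}$$

Fix the kind of flag, $w$, $\tau$, and a power of two $L$, and consider the splits made when $|I_i|\in(L/2,L]$. There are $\lesssim1$ such choices. Let $\beta=w/L$. If any such split exists, then $\beta\le2\omega^{-4}$ for count flags and $\beta\lesssim\omega^7/m$ for pair flags. The thin sides on one predictor are disjoint, so those meeting a given cell have total weight $\lesssim\beta$. For pair flags, this uses (M1) and (3).

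Let $y_i$ be the decrease in $|I_i|$ between the first and last times that it lies in $(L/2,L]$, up to the end of the trunk. Here $[0,1]$ counts as the initial interval. By (7), $\sum_iy_i/L\lesssim1$. The relevant thin sides lie within $y_i+w$ of the ends of the first of these intervals. By (M2), predictor $i$ therefore contributes weight

$$\lesssim\frac{y_i}{\omega L}+\beta.$$

The predictors with $y_i\ge\omega w$ contribute $\lesssim1/\omega$ in total. The same is true of all predictors when $L<1$, since (7) allows only $\lesssim1$ of them to reach that length.

In the remaining case, $L=1$, $\tau\le8K_0$, and only the $\omega+2$ cells nearest each end of $[0,1]$ matter. By Lemma 5, the expected number of these cells that are flagged, multiplied by $\beta$, is

$$\lesssim m\omega\cdot\frac{\omega^2}{m}\cdot\omega^{-4}\quad\text{or}\quad\lesssim m\omega\cdot\omega^{-9}\cdot\frac{\omega^7}{m}$$

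for the two kinds of flag. Both equal $1/\omega$, and Markov's inequality gives (10).

*Step 3: The branch leaves the trunk through a thin side.* Suppose it does not. We exclude each violation of (6), apart from events of probability $\lesssim\omega^{-1/2}$.

First, $1/q=N/a$ is a supermartingale under $\mathbb P_+$. So $q$ ever falls below $p/\omega$ with probability at most $1/\omega$.

Second, discarding a thin side increases $q$ only if $s<jq$, and then by a factor $e^{O(\lambda)}$. These factors multiply to $e^{O(W)}$. Each of the $\lesssim\omega^4$ other splits multiplies $q$ by $1+O(\sqrt{h\omega^{11}/m})$. Thus $q$ stays below $2p$.

Third, except with probability $e^{-c\sqrt\omega}$, at least $\sqrt\omega/4$ predictors have $x_i\le\sqrt\omega/m$. By (7), at each trunk node one of them has $|I_i|\ge1/2$. If $a\le m/\omega$, then this $x_i$ has rank $O(\omega^{-1/2}/q)$, and splitting just after it gives gain at least $c\sqrt\omega\,q$. By (2), every split has $\Delta=O(hq+h^2/j)$. So the smaller side of the chosen split has $j\lesssim\omega^{-1/2}/q$. This side is thin, and it contains a positive by (F1).

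Once $a\le m/\omega$, each split therefore reduces $a$ and discards a fraction $\lesssim\omega^{-1/2}/a$ of the observations. These fractions sum to $o(1)$.

The node $u_0$ has at least $m$ positives. By regularity, the first node with $a\le m/\omega$ has $a\ge m/(2\omega^5)$, and hence $N\ge m/(4p\omega^5)$. Its size is not subsequently halved, so $a=qN\ge m/(8\omega^6)$ continues to hold. This excludes the last violation.

*Step 4: That thin side is a slab.* We exclude three more events:

- **(B1)** The branch enters the thin side of a long split or a flagged short split on the trunk.
- **(B2)** At a trunk split that is long or not thin, $x_i$ is the positive described in (F2).
- **(B3)** For a power of two $A\in[m\omega,2\omega^8K_0]$, let $v_A$ be the first trunk node with fewer than $A$ positives. For some $A$, some $x_i$ is within relative distance $1/A$ of an end of $I_i$ at $v_A$.

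Pair flags at the current $\tau$ are determined by the past, because every retained mark is at most $\tau$. Long splits have $s/a=O(\lambda)$ and $1/a=O(\lambda)$. By Lemma 4, the conditional probabilities of (B1) and (B2) sum along the trunk to $\lesssim W+\omega^{11}/m$. By (10), these events have probability $\lesssim\omega^{-1/2}$.

For (B3), fix $A$. If $v_A$ is the root, then $x$ is uniform and the probability is at most $2m/A$. If $v_A=u_0$ is not the root, regularity and Lemma 8(b) give probability $\lesssim1/\omega$. Otherwise, condition on the branch up to the choice of $v_A$. On each predictor not just split, $x_i$ is uniform among at least $A$ positives of a regular profile, giving probability $\lesssim1/A$. The split predictor contributes $\lesssim\omega^7/m$. So (B3) has probability $\lesssim1/\omega$.

Outside these events, the branch leaves the trunk through the thin side $J$ of an unflagged short split. Regularity gives $s=O(h^3)$ and $j=O(h^3/q)\le\omega^2/p$.

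Let $\kappa=\omega^{-27}/\tau$. By (3) and regularity, every subinterval of $I_i$ of length $\kappa/2$ contains at least $\omega^{-28}/p$ negatives. The positives in $J$ are more than $\kappa$ apart, which proves (S3). The lower bound on $j$ follows if $|J|\ge\kappa/2$.

Suppose instead that $|J|<\kappa/2$. Then $x_i$ is within $\kappa/2$ of an end $e$ of $I_i$. Choose a power of two $A\in[\omega^8a,2\omega^8a)$. Since (B3) does not occur, $e$ was not yet an end at $v_A$. So $e$ is the threshold of an earlier trunk split, made at a node with fewer than $A$ positives.

By (3), the clock at that split was between $\tau/2$ and $\omega^9\tau$. By (F2) and regularity, a positive with mark at most $\omega^9\tau$ lies within $O(hp/\tau)<\kappa/2$ of $e$. There is no pair flag, so this positive is $x_i$. But then either (B2) occurred, or that split was short and ended the trunk. Both are contradictions.

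Finally, (5) with $\bar q=h^4\omega^{28}p$ gives the volume bound in (S1), and (S2) follows from (6) and Lemma 8. The excluded events have total probability $\lesssim\omega^{-1/2}$. □

## Appendix 4

Here, we describe the subtree of a slab.

**Proof of Lemma 2:** Rescale the sides of the slab to $[0,1]$. By Lemma 4(a), its values on the $m-1$ predictors not just split are independent samples from the parent. If the parent has $a$ positives, then $j/a\le\omega^9p^\varepsilon\le\omega^{-10}$. By regularity, the empirical distribution function of either class in the parent is $y+O(\omega^{-4}/j)$ for $y\le h/j$.

Fix an end of one of these predictors. Let $\xi/j$ be the distance from that end to the first negative in the slab. Then

$$\mathbb P(\xi>y)=e^{-y}(1+O(\omega^{-3}))\qquad\text{for }y\le h.$$

For a set $Z$ of $\nu\le r$ positives, let $E_Z$ be the event that $\xi\le h$ and the observations before the first negative are exactly those in $Z$. On $E_Z$, let $\Lambda$ be the distance from the end to the midpoint between the last point of $Z$ and that negative.

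Given $\xi\le h$, and for $y\le\xi$, the probability that $E_Z$ holds with all of $Z$ within $y/j$ of the end is $j^{-\nu}(y^\nu+O(\omega^{-3}))$. Integrating gives

$$\mathbb P(E_Z)=\frac{\nu!+O(\omega^{-2})}{j^\nu}$$

and

$$\mathbb E[j\Lambda;E_Z]=\frac{\frac12\left(1+\frac{\nu}{\nu+1}\right)(\nu+1)!+O(\omega^{-2})}{j^\nu}=\frac{(\nu+\frac12)\,\nu!+O(\omega^{-2})}{j^\nu}. \tag{11}$$

Call an end a *candidate* for $Z$ if all of $Z$ precedes every negative. Call it *clean* for $Z$ if it belongs to one of these $m-1$ predictors, $E_Z$ holds, and the opposite end starts with a negative. There are $\lesssim1$ sets $Z$. Except with probability $\lesssim1/\omega$, the following all hold.

1. Every end of the $m-1$ predictors has $\xi\le h$.
2. No end has $r+1$ positives among its first $\omega$ observations. For the predictor just split, this is (S3). For the others, the first $\omega$ observations lie within $4\omega/j$ of the end except with probability $e^{-c\omega}$. The probability that $r+1$ positives lie that close to some end is $\lesssim m(\omega/j)^{r+1}\le p^\varepsilon\omega^{29(r+1)}\le1/\omega$.
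3. For each $Z$, the sums of $\mathbf 1_{E_Z}$ and $j\Lambda\mathbf 1_{E_Z}$ over the ends are within a factor $1\pm1/\omega$ of their means. This follows from Chernoff's bound, applied separately to left and right ends. The terms lie in $[0,h]$ and the means are at least $mj^{-r}/2\ge\omega^3$.
4. For each $Z$, at most $2+mj^{-\nu}/\omega$ candidates are not clean. Given item 1, such a candidate on one of the $m-1$ predictors requires $\nu+1$ positives within $h/j$ of its ends. This has probability $\lesssim j^{-\nu-1}$, and Markov's inequality applies.

Fix data with these properties. Suppose that the current node has all of the slab's negatives and $s'\ge1$ of its positives, and let $\nu=\min(r,s')$. By (1), a split whose smaller side has $j''$ observations and $s''$ positives has gain $s''^2/j''+o(1)$.

All splits that cut off exactly $\nu$ positives and no negatives have the same gain, which is $\nu+o(1)$. Such splits exist by item 3. Any other split with $s''\le\nu$ has gain at most $\nu-\frac12+o(1)$. If $s''>\nu$, then $s''\ge r+1$, so item 2 gives $j''\ge\omega-s$ and the gain is $o(1)$.

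The optimal splits therefore occur at candidates for $\nu$-subsets of the remaining positives. Each clean end for such a subset offers an optimal split. Its predictor offers no other optimal split and has not yet been used within the slab.

By items 3 and 4, the tie-breaking rule chooses a clean end with probability $1-O(1/\omega)$. Given that it does, the choice is uniform among the clean ends, so (11) shows that $j\Lambda$ has mean $\nu+\frac12+O(h/\omega)$.

Declare success if items 1–4 hold and all $\lceil s/r\rceil$ splits use clean ends. This fails with probability $\lesssim1/\omega$. Each clean split removes a fraction $\Lambda\le h/j$ of the current volume, so (S1) shows that its leaf has volume $(1+O(1/\omega))j\Lambda/n$. These volumes total $\lesssim1/n$, so restricting to success changes their expected sum by $\lesssim1/(n\omega)$. Summing $\nu+\frac12$ over the splits gives $s+\frac12\lceil s/r\rceil$, as required. □
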